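# An $O(T^4)$ expected time algorithm and a matching oracle lower bound for lot sizing with capacities, minimum order quantities and dynamic time windows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study single-item lot sizing over $T$ periods with concave production and storage costs, a constant capacity, a constant minimum order quantity and dynamic time windows: the number of idle periods separating two successive lots must lie between $Q$ and $R$. Hellion, Mangione and Penz solved this problem in $O(T^9)$ time, and later in $O(T^7)$. Counting each arithmetic operation and cost evaluation as one step, we give an exact algorithm with expected running time $O(N)$, where
$$N=\frac{T^3}{Q+1}+\frac{(R-Q)\,T^4}{(R+1)(Q+1)^2}=O(T^4).$$
A deterministic version takes $O(N\alpha(T))$ time, where $\alpha$ is the inverse Ackermann function. Conversely, if $T\ge 12(Q+1)$, every algorithm that accesses the storage costs only by evaluating them needs $\Omega(N)$ evaluations, even if it is randomized. For strictly positive demands, all these bounds hold with the first term of $N$ replaced by $T^3/(Q+1)^2$.

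**Keywords:** Lot-sizing, minimum order quantity, dynamic time window, Monge matrix, lower bound

## 1 Introduction

In the single-item capacitated lot sizing problem (CLSP), known demands over $T$ periods must be met from production or stock at minimum cost, and no lot may exceed a capacity $U$. We consider the variant of Hellion, Mangione and Penz [6], which adds two requirements. A minimum order quantity (MOQ) forbids lots smaller than $L$. A dynamic time window (DTW) requires each lot to be separated from the previous one by $Q$ to $R$ idle periods. As in [6], the costs are concave and the problem is denoted CLSP-MOQ-DTW.

With time-varying capacities, the CLSP is NP-hard [2]. For a constant capacity and concave costs, Florian and Klein [4] gave an $O(T^4)$ algorithm. Van Hoesel and Wagelmans [17] obtained $O(T^3)$ for linear storage costs.

With an MOQ, Okhrin and Richter [14] obtained $O(T^3)$ for a restricted cost structure, and Hellion *et al.* [5] obtained $O(T^6)$ for concave costs. The MOQ model is also a case of lot sizing with piecewise concave production costs, studied by Koca *et al.* [11] and, for linear pieces, by Ou [15]. Papadopoulos [16] recently applied Monge matrix searching to that model. His result solves the MOQ problem in $O(T^4\alpha(T))$ deterministic time or $O(T^4)$ expected time. Mehiri *et al.* [13], extending Kırca [9], describe small sets of cumulative production levels that contain an optimal plan. These models do not constrain the spacing of the lots.

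Most time windows in the literature are attached to a demand and restrict its delivery [12] or its production [8]. A dynamic time window instead moves with the previous lot, and so couples successive regeneration intervals. The report [6] solves the CLSP-MOQ-DTW in $O(T^9)$ time, and in $O(T^7)$ when all demands are positive. Its journal version [7] gives a bound that depends on $Q$ and $R$ and is $O(T^7)$ in the worst case. We know of no faster published algorithm for this problem, and of no published lower bound.

We determine how the complexity depends on all three parameters $T$, $Q$ and $R$. With unit-cost arithmetic and cost evaluations, the problem can be solved in expected time $O(N)$ and in deterministic time $O(N\alpha(T))$ (Theorem 1). If $T\ge12(Q+1)$ and the storage costs are given by an evaluation oracle, then $\Omega(N)$ evaluations are necessary (Theorem 2). Theorem 3 gives the corresponding bounds for positive demands. Under the assumptions of Theorem 2, the randomized complexity in three typical cases is as follows, with $q=Q+1$.

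| Windows | Nonnegative demands | Positive demands |
|---|---|---|
| $R=Q$ | $\Theta(T^3/q)$ | $\Theta(T^3/q^2)$ |
| $R=Q+1$ | $\Theta(T^3/q+T^4/q^3)$ | $\Theta(T^4/q^3)$ |
| $R\ge 2Q+1$ | $\Theta(T^4/q^2)$ | $\Theta(T^4/q^2)$ |

The algorithm takes the cumulative levels from [9, 13] and the use of staircase Monge matrices from [16]. To these we add a reduction of the set of levels that exploits the windows, and a way of enforcing the windows at constant amortized cost per level. The main new construction is the lower bound. For every admissible pair $(Q,R)$, it gives an instance whose optimal plans together visit $\Omega(N)$ different states.

Section 2 fixes the model. Section 3 presents the algorithm and Section 4 the lower bound. Section 5 treats positive demands, and Section 6 concludes.

## 2 Problem description and notations

### 2.1 Description

The data are demands $d_1,\dots,d_T\ge0$, bounds $0\le L\le U$, and integers $0\le Q\le R\le T$ with $Q<T$. The production cost $p_t$ is defined on $\{0\}\cup[L,U]$ and is concave on $[L,U]$, so it may include a set-up cost. The storage cost $h_t$ is concave on $[0,\infty)$. The initial stock is zero, backlogging is forbidden, and stock may remain at the end of the horizon.

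We write $D_t=d_1+\dots+d_t$, with $D_0=0$, and
$$q=Q+1,\qquad r=R+1,\qquad W=U-L,\qquad n=\lceil T/q\rceil,\qquad \omega=1+\frac Tq-\frac Tr .$$
A plan has at most $n$ lots, and $\omega$ measures how much the number of lots can vary. In this notation,
$$N=T^3\omega/q=\Theta(T^2n\omega).$$

An arithmetic operation, a comparison, a memory access, a random choice of an index, and an evaluation of $p_t$ or $h_t$ each count as one step.

### 2.2 Mathematical formulation

Let $X_t$ be the quantity produced in period $t$, and let $Y_t$ indicate whether period $t$ has a lot. Let $C_t=X_1+\dots+X_t$ be the cumulative production, with $C_0=0$, and let $I_t$ be the stock at the end of period $t$. The model of [6] is:

$$\min\ \sum_{t=1}^T\bigl(p_t(X_t)+h_t(I_t)\bigr)\tag{1}$$
$$I_t=C_t-D_t\ge0\qquad(1\le t\le T)\tag{2}$$
$$LY_t\le X_t\le UY_t,\quad Y_t\in\{0,1\}\qquad(1\le t\le T)\tag{3}$$
$$Y_t+\dots+Y_{t+R}\ge1\qquad(1\le t\le T-R)\tag{4}$$
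$$Y_t+\dots+Y_{t+Q}\le1\qquad(1\le t\le T-Q)\tag{5}$$

We call $Y$ the *schedule* of the plan. A *gap* is the difference between the periods of two successive lots. Constraints (4) and (5) say that every gap lies in $[q,r]$, that the first lot occurs by period $r$, and that the last lot occurs in period $T+1-r$ or later. The empty schedule is allowed only if $r=T+1$.

For a fixed schedule, the feasible vectors $(C_1,\dots,C_T)$ form a polytope on which (1) is concave. We call the vertices of these polytopes *extreme plans*. They are finite in number and do not depend on the costs. If the instance is feasible, one of them is optimal.

## 3 An $O(N)$ expected time algorithm

We use a single dynamic program over cumulative production levels, instead of solving each regeneration interval separately.

**Definition 1.** *Regeneration points and fractional periods* [4, 6].
An index $u\in\{0,\dots,T\}$ is a regeneration point if $C_u=D_u$. A period $t$ is fractional if $L<X_t<U$.

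**Definition 2.** *Candidate levels.*
For $j\ge0$, let $\mathcal K(j)=\{\lfloor j/r\rfloor,\dots,\lceil j/q\rceil\}$ and $\mathcal K(-j)=-\mathcal K(j)$. Put $S_0=\{0\}$ and, for $1\le t\le T$,
$$S_t=\{D_u+kL+aW:\ 0\le u\le T,\ k\in\mathcal K(t-u),\ a\in\{-n,\dots,n\}\}\cap[D_t,\infty).$$

Since $|\mathcal K(t-u)|\le3\omega$, we have $|S_t|=O(Tn\omega)$.

**Property 1.** *In an extreme plan, $C_t\in S_t$ for every $t$. Moreover, the index $u$ in Definition 2 can be taken to be a regeneration point of the plan.*

*Proof.* Split $\{0,\dots,T\}$ into intervals by cutting just before each fractional period. Suppose that one of them, $\{i,\dots,j\}$, contains no regeneration point. Then $i>0$, so period $i$ is fractional. Also, either $j=T$ or period $j+1$ is fractional. Adding a small $\varepsilon$ of either sign to $C_i,\dots,C_j$ therefore preserves feasibility, which is impossible at a vertex.

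Hence every $t$ lies in the same interval as some regeneration point $u$. The lots in the $|t-u|$ periods $\min(t,u)+1,\dots,\max(t,u)$ all have size $L$ or $U$. If there are $k$ of them, of which $a$ have size $U$, then $C_t=D_u\pm(kL+aW)$, with the sign of $t-u$. Constraints (4) and (5) give $k\in\mathcal K(|t-u|)$, and $0\le a\le k\le n$. □

**Property 2.** *The sets $S_1,\dots,S_T$ can be listed, each in increasing order, in total time $O(T^2n\omega)$.*

*Proof.* Sort once the pairs $(u,k)$ with $0\le u\le T$ and $|k|\le n$ by the value $D_u+kL$. This takes $O(Tn\log(T+1))$ time. For a given $t$, a scan in $O(Tn)$ time extracts the sorted list of the $O(T\omega)$ pairs with $k\in\mathcal K(t-u)$. Replace each pair by the item $(D_u+kL-nW,\,-n)$, and open an empty first-in first-out queue.

Repeat the following step until the list and the queue are both empty. Among their first items, remove one, $(x,a)$, with the smallest $x$. Output $x$ and, if $a<n$, append $(x+W,a+1)$ to the queue.

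By induction, the outputs are nondecreasing and the queue stays sorted. Each triple $(u,k,a)$ is output once, in constant time. Deleting repetitions and values below $D_t$ leaves $S_t$. The time for one period is $O(Tn\omega)$. □

**Definition 3.** *Partial plans.*
A partial plan of length $t$ is a choice of $X_j,Y_j$ for $j\le t$ such that (3) holds, $C_j\in S_j$ for all $j\le t$, all gaps lie in $[q,r]$, and the first lot, if there is one, occurs by period $r$.

Let $A_{\tau,t}(x)$ be the least cost of a partial plan of length $t$ with $C_t=x$ whose last lot is in period $\tau$. The value $\tau=0$ means that there is no lot. An empty minimum is $+\infty$; in particular $A_{\tau,t}(x)=+\infty$ if $x\notin S_t$. We have $A_{0,0}(0)=0$ and, for $x\in S_t$ and $\tau<t$,
$$A_{\tau,t}(x)=A_{\tau,t-1}(x)+p_t(0)+h_t(x-D_t).\tag{6}$$
The least cost of reaching $C_t=x$ in such a way that a lot is allowed in period $t+1$ is
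$$B_t(x)=\min\{A_{\tau,t}(x):\ \tau\ge \max(0,t+1-r),\ \text{and}\ (\tau\le t+1-q\ \text{or}\ \tau=0)\}.\tag{7}$$
Conditioning on the level before the last lot gives, for $t\ge1$ and $x\in S_t$,
$$A_{t,t}(x)=h_t(x-D_t)+\min\{B_{t-1}(x')+p_t(x-x'):\ x'\in S_{t-1},\ L\le x-x'\le U\}.\tag{8}$$
A partial plan of length $T$ is feasible exactly when $\tau\ge T+1-r$. By Property 1, the optimal value is therefore
$$\min\{A_{\tau,T}(x):\ x\in S_T,\ T+1-r\le\tau\le T\}.\tag{9}$$

The next property avoids tabulating the index $\tau$.

**Property 3.** *Suppose that the values $A_{t,t}(\cdot)$ are supplied for $t=0,1,\dots,T$ in turn. Then each $B_t(\cdot)$ can be computed as soon as $A_{t,t}(\cdot)$ is known. The total time, including the evaluation of (9), is $O(T+\sum_t|S_t|)$.*

*Proof.* Merging the sorted lists $S_{t-1}$ and $S_t$ identifies their common levels. Fix a level $x$ and a maximal run $i,\dots,j$ of indices $t$ with $x\in S_t$. Along this run, maintain
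$$H_t=\sum_{l=i+1}^t\bigl(p_l(0)+h_l(x-D_l)\bigr)$$
and store the keys $\kappa_t=A_{t,t}(x)-H_t$. By (6), $A_{\tau,t}(x)=H_t+\kappa_\tau$ for $i\le\tau\le t$, and $A_{\tau,t}(x)=+\infty$ for $\tau<i$.

The term $\tau=0$ of (7) is thus available in constant time. The other terms require the least key with $\max(i,1,t+1-r)\le\tau\le t+1-q$. Both ends of this range are nondecreasing in $t$, so the standard sliding-window method applies. We keep a double-ended queue of indices with increasing keys. An entering index first removes from the back all indices whose keys are at least its own. An index that leaves the range is removed from the front. The front then holds the minimum.

Each index is inserted and removed at most once, so the time is linear in the length of the run. For (9), we scan the keys of the runs that end at $T$. □

To evaluate (8), we use two published results. A partial matrix $M$ is a *Monge staircase* if it has the following two properties:

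- the defined entries of each row form a prefix, and the lengths of these prefixes do not increase down the rows;
- $M_{ij}+M_{i'j'}\le M_{ij'}+M_{i'j}$ whenever $i<i'$, $j<j'$ and the four entries are defined.

Suppose that $M$ has at most $\ell$ rows and $\ell$ columns, and that an entry can be evaluated in constant time. Then a minimum entry of every nonempty row can be found in deterministic time $O(\ell\alpha(\ell))$ (Klawe and Kleitman [10]). It can also be done in expected time $O(\ell)$ by a randomized algorithm that is always correct (Chan [3]). The reduction below follows [16]; see also [1] for such decompositions.

**Property 4.** *Let $\ell=1+|S_{t-1}|+|S_t|$. Given $B_{t-1}$, all the values (8) can be computed in expected time $O(\ell)$, or in deterministic time $O(\ell\alpha(\ell))$. Deterministic time $O(\ell)$ suffices if $p_t$ is given on $[L,U]$ as the minimum of a bounded number of affine functions.*

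*Proof.* Discard the levels $x'$ with $B_{t-1}(x')=+\infty$. Consider the partial matrix with rows $x\in S_t$, columns $x'$, and entries $B_{t-1}(x')+p_t(x-x')$ for $x-U\le x'\le x-L$.

Group the rows greedily. If $x_0$ is the least remaining row, the next group consists of the rows in $[x_0,x_0+W]$. Put $z=x_0-L$. Every row $x$ of the group satisfies $x-U\le z\le x-L$, so we can split its entries into two parts.

- The first part has the columns in $[x-U,z]$. We order its rows increasingly and its columns decreasingly.
- The second part has the columns in $(z,x-L]$. We order its rows decreasingly and its columns increasingly.

In both parts the rows are prefixes of nonincreasing length. In a fully defined $2\times2$ submatrix, the two diagonal entries use the smallest and the largest of the four arguments of $p_t$. The two diagonal arguments have the same sum as the other two. Concavity of $p_t$ therefore gives the Monge inequality.

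The columns of the two parts lie in $[z-W,z]$ and $(z,z+W]$, and successive values of $z$ differ by more than $W$. Hence each row and each column belongs to at most two staircases. The staircases are found by a linear scan, and the first two bounds follow from [3, 10].

For an affine piece of slope $c$, the problem is to minimize $B_{t-1}(x')-cx'$ over the sliding window $[x-U,x-L]$. The queue of Property 3 does this in time $O(\ell)$. Taking the minimum over the pieces gives the last bound. □

**Theorem 1.** *Algorithm 1 finds an optimal plan for the CLSP-MOQ-DTW with concave costs, or detects infeasibility, in expected time $O(N)$, where*
$$N=\frac{T^3}{q}+\frac{(r-q)\,T^4}{r\,q^2}.$$
*Its deterministic version takes time $O(N\alpha(T))$. This drops to $O(N)$ if each $p_t$ is given on $[L,U]$ as the minimum of a bounded number of affine functions.*

*Proof.* Correctness follows from (6)–(9). We have $\sum_t|S_t|=O(T^2n\omega)=O(N)$. In Property 4, $\ell=O(T^3)$, so $\alpha(\ell)=O(\alpha(T))$. Adding the times of Properties 2, 3 and 4 gives the bounds. A plan is recovered from the minimizers of (7), (8) and (9). □

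**Algorithm 1**

1. List the sets $S_t$ (Property 2). Set $A_{0,0}(0)=B_0(0)=0$.
2. For $t=1,\dots,T$, compute $A_{t,t}$ (Property 4) and then $B_t$ (Property 3), recording the minimizers.
3. Evaluate (9). If it is infinite, report infeasibility. Otherwise trace the minimizers back.

## 4 A matching lower bound

Throughout this section, $T\ge12q$. We build an instance whose optimal plans together pass through $\Omega(N)$ pairs (period, stock level), with a strictly concave storage cost at each pair. The cost can then be lowered near any one of these pairs without losing concavity, so an algorithm has to inspect a constant fraction of them.

The optimal plans differ by three independent choices: a regeneration point, a number of lots of size $U$, and a number of additional lots. We first describe the calendar and the demands, then these plans, and finally the costs that make all of them optimal.

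Fix an integer $s$ with $1\le s\le\lceil q/2\rceil$, and put
$$m=\Bigl\lfloor \frac{T}{12q}\Bigr\rfloor,\qquad W=T,\qquad L=2T^2,\qquad U=L+W.$$
If $r>q$, let $g=\lceil r/(r-q)\rceil\ge2$ and $w=\lfloor m/g\rfloor$. Then
$$(g-2)r<(g-1)q\qquad\text{and}\qquad gq\le(g-1)r.\tag{10}$$
If $r=q$, let $g=2$ and $w=0$; inequalities (10) are not needed in that case.

Let $\rho=T\bmod q$. Put $b=\rho$ if $\rho<s$, and $b=0$ otherwise, and let $t_0=mq+b$. Note that $b+s\le2s-1\le q$.

**Definition 4.** *Frames, slots, blocks and stages.*
The periods $1,\dots,t_0$ form stage 0. Its *slots* are the intervals $\{(i-1)q+1,\dots,iq\}$ for $1\le i\le m$.

The later periods are cut into consecutive *frames* of $q$ periods. The last frame may be shorter, but it has at least $s$ periods by the choice of $b$. The frames are assigned in order to stages 1 to 8, as in the table below. A *block* consists of $g$ consecutive frames.

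The first $s$ periods of each block form a slot, and the rest of the block is its *interior*. The first $s$ periods of each frame outside the blocks also form a slot.

| Stage | Length | Prescribed lot sizes |
|---|---|---|
| 0 | $t_0$ periods | $L$ |
| 1 | 1 frame | any size in $[L,U]$ |
| 2 | $m$ frames | $L$ or $U$ |
| 3 | $m$ frames | $L$ or $U$ |
| 4 | $w$ blocks | $L$ in slots, $U$ in interiors |
| 5 | $m$ frames | $L$ |
| 6 | $w$ blocks | $L$ |
| 7 | $m'=m+w+2$ frames | any size in $[L,U]$ |
| 8 | remaining frames | $L$ |

Stages 1 to 7 use at most $7m+3$ frames, and at least $11m$ complete frames are available.

Let $t_2$ and $t_3$ be the last periods of stages 2 and 3. Let $\nu(t)$ be the number of slots that end in period $t$ or earlier. Let $\mathcal T$ be the set of periods in positions $s,\dots,q$ of the frames of stage 5, so that
$$|\mathcal T|=m(q-s+1)\ge mq/2.$$

Put $K=\nu(T)+2w(g-2)+w$, and define the demands by
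$$D_t=\begin{cases}0&\text{if } t<q,\\ t&\text{if } q\le t<t_0+s,\\ t+L\,\nu(\min(t,t_2))&\text{if } t_0+s\le t<T,\\ KL+\bigl(w(g-2)+m'\bigr)W&\text{if } t=T.\end{cases}\tag{11}$$
Since $K>\nu(t_2)$ and $L>T$, we have $D_T>D_{T-1}$. The demands are thus nonnegative integers, and they are positive from period $q$ on.

**Property 5.** *Every feasible plan has at least $K$ lots. If $I_T=0$, it has exactly $K$.*

*Proof.* We have $w(g-2)+m'\le 3m+2\le T$, so $KL\le D_T<(K+1)L$. A plan with $K'\le T$ lots satisfies $K'L\le C_T\le K'L+T^2<(K'+1)L$. Both claims follow by comparing $C_T$ with $D_T$. □

**Definition 5.** *Regular plans.*
A feasible plan is regular if $I_T=0$, every slot contains exactly one lot, every other lot lies in the interior of a block, and all lots have the prescribed sizes. For a regular plan:

- $L+y$ is the size of the lot of stage 1;
- $Z$ is the sum of $X_t-L$ over the lots of stages 1, 2 and 3;
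- a block is *dense* if its interior contains $g-1$ lots, and $k$ is the number of dense blocks in stage 4.

Note that $0\le y\le W$ and that $Z-y$ is a nonnegative multiple of $W$.

**Property 6.** *A regular plan has the following properties.*

*(a) The interior of a block that is not dense contains exactly $g-2$ lots.*

*(b) $C_{t_3}=L\nu(t_3)+Z$, and $C_t=L\nu(t)+w(g-2)U+Z+kU$ for $t\in\mathcal T$.*

*(c) The sum of $U-X_t$ over the lots of stage 7 is $Z+kW$.*

*(d) If the first lot of size $U$ in stage 2 is in period $\tau$, then $y\ge\tau-1$. If stage 2 has no such lot, then $y\ge t_2$.*

*Proof.* (a) Every block is followed by a slot. Let $\Delta$ be the distance from the lot in the slot of the block to the lot in that next slot. Since $s\le q$, we have $(g-1)q<\Delta<(g+1)q$. If $\Delta$ is made up of $j$ gaps, then $jq\le\Delta\le jr$. The first inequality gives $j\le g$. The second, with (10), gives $j\ge g-1$. The interior contains $j-1$ lots.

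(b) In each of these periods, every slot that has started has also ended. The formulas follow by adding the lot sizes and using (a).

(c) Call the sum $V$. The total excess of all lots over $L$ is $Z+(w(g-2)+k)W+m'W-V$. By Property 5, it also equals $D_T-KL=(w(g-2)+m')W$. Hence $V=Z+kW$.

(d) Take $t=\tau-1$ in the first case and $t=t_2$ in the second. Then $C_t=L\nu(t)+y$ and $D_t=L\nu(t)+t$, so (2) gives $y\ge t$. □

**Property 7.** *Let $\tau$ be a period in a slot of stage 2, let $a\in\{0,\dots,m\}$, and let $k\in\{0,\dots,w\}$. There is a regular plan $P(\tau,a,k)$ such that:*

- *$y=\tau-1$, and the only lot of size $U$ in stage 2 is in period $\tau$;*
- *stage 3 has exactly $a$ lots of size $U$;*
- *the dense blocks of stage 4 are its first $k$ blocks;*
- *the successive values of $U-X_t$ for the lots of stage 7 are $W$, repeated $a+k+1$ times, then $y$, then zeros.*

*For each $t\in\mathcal T$, these $ms(m+1)(w+1)$ plans have pairwise distinct stocks $I_t$, all of them positive integers.*

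*Proof.* Let $\varphi\in\{1,\dots,s\}$ be the position of $\tau$ in its slot. Put the lots of stage 0 in the periods $(i-1)q+b+\varphi$ for $1\le i\le m$. Put one lot in position $\varphi$ of every later slot.

Across a block, successive slot lots are $gq$ periods apart. Divide this distance into $g$ gaps of length $q$ in the first $k$ blocks of stage 4 and in the first $w-k$ blocks of stage 6. In every other block, divide it into $g-1$ integer gaps in $[q,r]$, which (10) allows. All remaining gaps equal $q$. The first lot occurs by period $q$, and the last lot lies in the last frame. Hence (4) and (5) hold, and there are $K$ lots.

Choose the sizes as in the statement and the table. This is possible in stage 7 because $a+k+2\le m'$. Then $Z=y+(a+1)W$, and the values $U-X_t$ of stage 7 add up to $Z+kW$. The count made in Property 6(c) now gives $C_T=D_T$.

It remains to check (2) for $q\le t<T$.

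- If $t<t_0+s$, then $C_t\ge L>t=D_t$.
- If $t_0+s\le t<\tau$, then $C_t\ge L\nu(t)+y\ge D_t$, because $y=\tau-1\ge t$.
- If $t\ge\tau$, then $C_t\ge L\nu(t)+W\ge D_t$, because $W=T$.

Finally, $Z+kU=(\tau-1)+(a+1)W+kU$, where $0\le\tau-1<W$ and $Z<(m+2)W\le U$. This integer therefore determines $(\tau,a,k)$. By Property 6(b), the stocks in a period $t\in\mathcal T$ are distinct integers. They are positive because $\nu(t)>\nu(t_2)$ and $L>T$. □

We now define an auxiliary cost. Let $\gamma(y)=Uy(2W-y)$, which is nondecreasing on $[0,W]$. A lot of size $x$ in period $t$ is charged
$$f_t(x)=\begin{cases}UW(x-L)&\text{in stage 1},\\ \bigl(\gamma(t_2)-\gamma(t-1)\bigr)(x-L)/W&\text{in stage 2},\\ (2j-1)ULW&\text{in the interior of the $j$th block of stage 4},\\ (2j-1)UW(U-x)&\text{in the $j$th frame of stage 7},\\ 0&\text{elsewhere.}\end{cases}$$
A stock $I$ in period $t$ is charged
$$\eta_t(I)=\begin{cases}-L\bigl(I+D_t-L\nu(t)\bigr)^2&\text{if } t=t_3,\\ -\dfrac{W}{|\mathcal T|}\bigl(I+D_t-L\nu(t)-w(g-2)U\bigr)^2&\text{if } t\in\mathcal T,\\ 0&\text{otherwise.}\end{cases}$$
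Let $F=\sum_t\bigl(Y_tf_t(X_t)+\eta_t(I_t)\bigr)$ and $\Gamma=\gamma(t_2)+(g-2)w^2ULW$.

**Property 8.** *Every regular plan has $F\ge\Gamma$. Equality holds for every plan $P(\tau,a,k)$.*

*Proof.* We bound four contributions to $F$. Each bound is attained by $P(\tau,a,k)$.

*Stages 1 and 2.* The lot of stage 1 costs $UWy=\gamma(y)-Uy(W-y)$. In stage 2, a lot of size $L$ costs nothing, and a lot of size $U$ in period $t$ costs $\gamma(t_2)-\gamma(t-1)\ge0$. If the first lot of size $U$ is in period $\tau$, then $\gamma(y)\ge\gamma(\tau-1)$ by Property 6(d). If there is none, then $\gamma(y)\ge\gamma(t_2)$. In both cases, the two stages together cost at least
$$\gamma(t_2)-Uy(W-y).$$

*Stage 4.* Any $k$ distinct positive odd numbers add up to at least $k^2$. By Property 6(a), this stage costs at least
$$ULW\bigl((g-2)w^2+k^2\bigr).$$

*Stage 7.* Write $Z+kW=iW+y$ with $i$ a nonnegative integer. By Property 6(c), the values $U-X_t\in[0,W]$ add up to $iW+y$. Their unit costs increase from one frame to the next, so the cheapest choice fills the earliest frames first. The stage costs at least
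$$UW\bigl(i^2W+(2i+1)y\bigr)=U(Z+kW)^2+Uy(W-y).$$

*Storage.* By Property 6(b), the storage charges add up to
$$-LZ^2-W(Z+kU)^2.$$

When the four contributions are added, the terms in $y(W-y)$ cancel, and
$$F-\Gamma\ \ge\ ULWk^2+U(Z+kW)^2-LZ^2-W(Z+kU)^2 .$$
On the right, the coefficients of $Z^2$, $Zk$ and $k^2$ are $U-L-W$, $2UW-2WU$ and $UW(L+W-U)$. All three are zero. □

**Property 9.** *There are concave nondecreasing functions $p_t$ and $h_t$ on $[0,\infty)$, with $p_t(0)=h_t(0)=0$, such that:*

- *every plan $P(\tau,a,k)$ is optimal for (1)–(5);*
- *each $p_t$ is, on $(0,\infty)$, the minimum of at most two affine functions;*
- *$h_t$ is strictly concave on $[0,TU+1]$ for $t\in\mathcal T$.*

*Proof.* We first penalize the plans that are not regular. Let $\Phi$ be the sum of the following terms:

- the final stock $I_T$;
- for each slot, one minus the number of its lots;
- the number of lots outside the slots and interiors;
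- for each lot, the distance from its size to the prescribed sizes, which is $X_t-L$, $U-X_t$, $\min(X_t-L,U-X_t)$ or $0$.

A slot has at most $q$ periods and hence at most one lot. So every term is nonnegative on feasible plans, and $\Phi=0$ exactly on the regular plans.

For a fixed schedule and $\Lambda\ge0$, the function $F+\Lambda\Phi$ is concave. Choose $\Lambda$ so large that $F+\Lambda\Phi\ge\Gamma$ on each of the finitely many extreme plans that are not regular. By Property 8, the inequality then holds on all extreme plans, and hence on all feasible plans. Thus every $P(\tau,a,k)$ minimizes $F+\Lambda\Phi$.

Up to an additive constant,
$$F+\Lambda\Phi=\sum_t\bigl(Y_t\hat f_t(X_t)+\hat\eta_t(I_t)\bigr).$$
Here $\hat f_t$ is the minimum of at most two affine functions. The function $\hat\eta_t$ is a concave polynomial of degree at most two, and it is strictly concave for $t\in\mathcal T$.

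It remains to make the costs nondecreasing. Feasible stocks are at most $TU$. On $[0,TU+1]$, put
$$h_t(I)=\hat\eta_t(I)-\hat\eta_t(0)+\lambda I,$$
with $\lambda$ so large that all these functions are nondecreasing. Extend them by $h_t(I)=h_t(TU+1)$ for larger $I$. Put $p_t(0)=0$ and
$$p_t(x)=\hat f_t(x)-\lambda(T-t+1)x+\mu(x+1)\qquad(x>0),$$
with $\mu\ge0$ so large that every affine piece has a nonnegative slope and intercept. These functions have the required shape.

Since $\sum_tI_t=\sum_t(T-t+1)X_t-\sum_tD_t$, the terms in $\lambda$ add up to a constant. Up to a constant, objective (1) therefore equals
$$F+\Lambda\Phi+\mu\Bigl(C_T+\sum_tY_t\Bigr).$$
By Property 5, the last bracket is at least $D_T+K$, with equality for regular plans. So every $P(\tau,a,k)$ is optimal. □

**Theorem 2.** *Let $0\le Q\le R\le T$ and $T\ge12(Q+1)$. Consider an algorithm that accesses the storage costs only by evaluating them. Suppose that, on every instance with these parameters, it returns an optimal plan with probability at least $2/3$. Then on some instance its expected number of evaluations is $\Omega(N)$, with an absolute implied constant.*

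*This remains true if $L$, $U$ and the demands are integers, all costs are concave, nondecreasing and zero at zero, and each production cost is given explicitly as a set-up cost plus a function with at most two linear pieces.*

*Proof.* Let $\mathcal I$ be the instance of Property 9. Call $(t,I)$ *critical* if $t\in\mathcal T$ and $I$ is the stock in period $t$ of some plan $P(\tau,a,k)$. By Property 7, the number of critical pairs is
$$\Pi=|\mathcal T|\,ms(m+1)(w+1)\ \ge\ \tfrac12\,m^3qs(w+1).$$

For a critical pair $(t,I)$, let $\mathcal I_{t,I}$ be the instance obtained by replacing $h_t$ on $[I-\frac12,I+\frac12]$ by its chord. The new function is still concave, nondecreasing and zero at zero. Its value at $I$ is strictly smaller, by strict concavity. An optimal plan of $\mathcal I$ passes through $(t,I)$, so $\mathcal I_{t,I}$ has a smaller optimal value than $\mathcal I$. Consequently, every optimal plan of $\mathcal I_{t,I}$ satisfies $|I_t-I|<\frac12$.

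Say that a run on $\mathcal I$ *touches* $(t,I)$ if it evaluates $h_t$ in the open interval $(I-\frac12,I+\frac12)$, or returns a plan with $I_t$ in that interval. Suppose that a run does not touch $(t,I)$. With the same random choices, the run on $\mathcal I_{t,I}$ is identical, and its answer is wrong. Each critical pair is therefore touched with probability at least $2/3$.

Critical stocks are integers, so one evaluation touches at most one pair. The returned plan touches at most $|\mathcal T|\le\Pi/2$ pairs. The expected number of evaluations on $\mathcal I$ is thus at least $2\Pi/3-\Pi/2=\Pi/6$.

We have $m\ge T/(24q)$. If $r>q$, then $g\le2r/(r-q)$, so $w+1\ge m/g\ge(\omega-1)/48$. If $r=q$, then $\omega=1$. In both cases $w+1\ge\omega/49$, and hence
$$\Pi=\Omega\bigl(T^3s\,\omega/q^2\bigr).\tag{12}$$
Taking $s=\lceil q/2\rceil$ gives $\Omega(T^3\omega/q)=\Omega(N)$. □

## 5 Matching bounds when the demands are strictly positive

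In [6], positive demands save a factor $T^2$. We show that, under the assumptions of Theorem 2, they lower the order of the complexity only when the windows are nearly rigid. Put
$$N^+=\frac{T^3}{q^2}+\frac{(r-q)\,T^4}{r\,q^2},\qquad \sigma=\min\{q,\ 1+n(r-q)\}.$$

**Property 10.** *We have $T^3\sigma\omega/q^2=\Theta(N^+)$. If $T(r-q)\ge q^2$, then $N^+=\Theta(N)$.*

*Proof.* Let $\xi=T(r-q)/q$. Then $r-q\le\xi\le n(r-q)\le2\xi$. Moreover, $\omega=1+\xi/r$ and $N^+=(T^3/q^2)(1+\xi q/r)$.

If $\xi<q$, then $r<2q$, $\omega<2$ and $\sigma=\Theta(1+\xi)$. Hence $\sigma\omega=\Theta(1+\xi q/r)$.

If $\xi\ge q$, then $\sigma=q$ and $\xi\ge\max(q,r-q)\ge r/2$. Hence $\sigma\omega=\Theta(\xi q/r)=\Theta(1+\xi q/r)$. In this case $T^3\sigma\omega/q^2=N$, which gives the second claim. □

**Theorem 3.** *For instances with $d_t>0$ for all $t$, Theorems 1 and 2 hold with $N^+$ in place of $N$. The lower bound again assumes $T\ge12(Q+1)$ and access to the storage costs by evaluation only.*

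*Proof.* *Upper bound.* The first lot must be in period 1, and a regeneration point $u<T$ must be followed by a lot in period $u+1$. If this is the $(i+1)$th lot, then $iq\le u\le ir$. All regeneration points therefore lie in
$$\mathcal U=\{T\}\cup\{u<T:\ iq\le u\le ir\ \text{ for some } 0\le i<n\}.$$
This set has at most $1+\min\{T,\,n(1+n(r-q))\}\le1+n\sigma$ elements.

By Property 1, we may restrict $u$ to $\mathcal U$ in Definition 2. Then $|S_t|=O(n^2\sigma\omega)$. In Property 2, the initial sort takes $O(n^2\sigma\log(T+1))$ time and each period takes $O(n^2\sigma\omega)$. The rest of the algorithm is unchanged. Thus $N$ is replaced by $Tn^2\sigma\omega$, which is $\Theta(N^+)$ by Property 10.

*Lower bound.* Apply the construction of Section 4 with
$$s=\min\bigl\{\lceil q/2\rceil,\ 1+\lfloor m(r-q)/2\rfloor\bigr\}.$$
Since $m\ge n/48$, we have $s=\Omega(\sigma)$. In (11), put $D_t=t$ also for $t<q$. All demands are now positive integers.

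The only argument affected is the placement of the lots of stage 0 in Property 7. For $1\le i\le m$, put the $i$th lot in period
$$(i-1)q+1+\min\{(i-1)(r-q),\ b+\varphi-1\}.$$
This period lies in the $i$th slot, because $b+\varphi\le q$. We also have $b+\varphi-1\le2s-2\le m(r-q)$. For $i=m+1$ the same formula therefore gives $t_0+\varphi$, the period of the lot of stage 1. Successive values of the formula differ by at least $q$ and at most $r$.

The first lot is now in period 1, so $C_t\ge L>D_t$ for $1\le t<t_0+s$. Property 7 thus still holds, and the other proofs are unchanged. By (12) and Property 10, the expected number of evaluations is $\Omega(T^3\sigma\omega/q^2)=\Omega(N^+)$. □

## 6 Conclusion

With unit-cost arithmetic and cost evaluations, the CLSP-MOQ-DTW with concave costs can be solved in expected time $O(N)$, which is at most $O(T^4)$. For positive demands the bound is $O(N^+)$. When $T\ge12(Q+1)$ and the storage costs are given by an evaluation oracle, both bounds are optimal up to a constant factor, for every width of the windows. The deterministic algorithm loses a factor $\alpha(T)$ in general, and loses nothing when the production costs are given with a bounded number of linear pieces.

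The lower bound relies on nonlinear storage costs that are known only through their values. It does not exclude faster algorithms for linear storage costs or for explicit fixed-plus-linear costs, the two special cases raised in [6]. Theorem 1 covers both, and whether they can be solved in $o(T^4)$ time under arbitrary dynamic time windows remains open.

## References

[1] A. Aggarwal and M. Klawe. Applications of generalized matrix searching to geometric algorithms. *Discrete Applied Mathematics*, 27:3–23, 1990.

[2] G. R. Bitran and H. H. Yanasse. Computational complexity of the capacitated lot size problem. *Management Science*, 28(10):1174–1186, 1982.

[3] T. M. Chan. (Near-)linear-time randomized algorithms for row minima in Monge partial matrices and related problems. *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms (SODA)*, 2021.

[4] M. Florian and M. Klein. Deterministic production planning with concave costs and capacity constraints. *Management Science*, 18(1):12–20, 1971.

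[5] B. Hellion, F. Mangione, and B. Penz. A polynomial time algorithm to solve the single-item capacitated lot sizing problem with minimum order quantities and concave costs. *European Journal of Operational Research*, 222(1):10–16, 2012. Corrigendum in the same journal, 2013.

[6] B. Hellion, F. Mangione, and B. Penz. A polynomial time algorithm for the single-item lot sizing problem with capacities, minimum order quantities and dynamic time windows. *Les Cahiers Leibniz*, 204, 2013.

[7] B. Hellion, F. Mangione, and B. Penz. Journal version of [6]. *Operations Research Letters*, 42(8):500–504, 2014.

[8] H. C. Hwang. Dynamic lot-sizing model with production time windows. *Naval Research Logistics*, 54(6):692–701, 2007.

[9] Ö. Kırca. An efficient algorithm for the capacitated single item dynamic lot size problem. *European Journal of Operational Research*, 45(1):15–24, 1990.

[10] M. M. Klawe and D. J. Kleitman. An almost linear time algorithm for generalized matrix searching. *SIAM Journal on Discrete Mathematics*, 3(1):81–97, 1990.

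[11] E. Koca, H. Yaman, and M. S. Aktürk. Lot sizing with piecewise concave production costs. *INFORMS Journal on Computing*, 26(4):767–779, 2014.

[12] C. Y. Lee, S. Çetinkaya, and A. P. M. Wagelmans. A dynamic lot-sizing model with demand time windows. *Management Science*, 47(10):1384–1395, 2001.

[13] E.-M. Mehiri, N. Absi, and E. Suzanne. Grid theory and polynomiality in dynamic lot-sizing. arXiv:2610.03559, 2026.

[14] I. Okhrin and K. Richter. An $O(T^3)$ algorithm for the capacitated lot sizing problem with minimum order quantities. *European Journal of Operational Research*, 211(3):507–514, 2011.

[15] J. Ou. Improved exact algorithms to economic lot-sizing with piecewise linear production costs. *European Journal of Operational Research*, 256(3):777–784, 2017.

[16] K. Papadopoulos. Monge matrix searching for lot sizing with piecewise-concave production costs. arXiv:2610.03277, 2026.

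[17] C. P. M. van Hoesel and A. P. M. Wagelmans. An $O(T^3)$ algorithm for the economic lot-sizing problem with constant capacities. *Management Science*, 42(1):142–150, 1996.
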